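# Consistency of robust functional principal components: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal components of functional data can be estimated by maximizing a scale of the projected observations, with a roughness penalty on the scale, on the norm, or on both. Bali, Boente, Tyler and Wang proved that these estimators are strongly consistent. We give a short, self-contained proof of their theorem in full generality. Each estimator is compared with a vector obtained by counting dimensions, and all the conclusions are read off from one passage to weak limits. The argument also covers sieves and approximate maximizers.

## 1. Introduction

The first principal direction of a distribution is the one along which the variance is largest. Li and Chen (1985) obtained a robust procedure by maximizing a robust scale instead, with each later direction constrained to be orthogonal to the earlier ones. For multivariate data, the asymptotic distribution of this projection-pursuit procedure was found by Cui, He and Ng (2003), and its influence functions by Croux and Ruiz-Gazen (2005).

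When the observations are curves, one usually wants smooth directions. Rice and Silverman (1991) subtract a roughness penalty from the variance, whereas Silverman (1996) builds the penalty into the inner product. The corresponding consistency proofs are due to Pezzulli and Silverman (1993) and Silverman (1996). Because the variance is a quadratic form, these estimators can also be studied through spectral theory; see Qi and Zhao (2011) and Haghbin, Zhao and Maadooliat (2023). A robust sample scale does not in general come from an operator, so that route is not available for it.

Bali, Boente, Tyler and Wang (2011) combined both penalties with an arbitrary scale functional. Their approach has since been applied to common principal components [Bali and Boente (2017)] and to functional regression [Kalogridis and Van Aelst (2019)]. Their main result, Theorem 4.1, gives the strong consistency of the estimated directions and principal values. We are not aware of any proof at that level of generality other than theirs.

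That proof treats the first direction separately and then runs an induction on the convergence of the directions and of both penalty terms. At each stage the target direction is projected away from the earlier estimators. This requires a uniform approximation of the projection operators, obtained as in Silverman (1996), and a bound on the roughness of the projected target, obtained as in Pezzulli and Silverman (1993). A further lemma, proved in a supplement, converts convergence of the scales into convergence of the directions.

The purpose of this note is to give a proof with no projection estimates and no auxiliary lemma. The $m$th estimator is subject to $m-1$ linear constraints, so the span of the first $m$ *population* directions always contains a feasible vector. That span is fixed and finite-dimensional. The penalties therefore vanish uniformly on its unit ball, however rough the earlier estimators may be. We compare the estimator with this feasible vector, take weak limits, and identify the limits by Bessel's inequality. Convergence of the principal values and of the penalties then follows at once.

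The tools are classical. The dimension count is the one behind the Courant–Fischer minimax principle [Courant and Hilbert (1953)]. Identifying weak limits of maximizers by means of a comparison sequence is standard in the calculus of variations [Dal Maso (1993)], and Bali et al. (2011) already use the weak compactness of the unit ball. Our contribution is to show that, in this order, these tools suffice.

Section 2 fixes the notation and Section 3 defines the estimators. Section 4 states the consistency theorem and an extension. Section 5 verifies two of the hypotheses for continuous scale functionals, and Section 6 compares the two proofs. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Scale functionals and principal directions

Let $\mathcal H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a random element $X\sim P$ of $\mathcal H$, write $P[\alpha]$ for the law of $\langle\alpha,X\rangle$.

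A scale functional $\sigma_{\mathrm R}$ assigns a nonnegative number to the law of a real random variable $Y$, and this number is multiplied by $|a|$ when $Y$ is replaced by $aY+b$. Given $P$ and a sequence of possibly random probability measures $P_n$, put
$$
\sigma(\alpha)=\sigma_{\mathrm R}(P[\alpha]),\qquad \sigma_n(\alpha)=\sigma_{\mathrm R}(P_n[\alpha]).
$$
Both functions are homogeneous: $\sigma(a\alpha)=|a|\sigma(\alpha)$ and $\sigma_n(a\alpha)=|a|\sigma_n(\alpha)$.

The robust principal directions and values of $P$ are defined recursively by
$$
\phi_m=\mathop{\arg\max}_{\|\alpha\|=1,\ \alpha\perp\mathcal L_{m-1}}\sigma(\alpha),\qquad \lambda_m=\sigma^2(\phi_m), \tag{2.1}
$$
where $\mathcal L_0=\{0\}$ and $\mathcal L_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}$. By homogeneity,
$$
\sigma^2(\alpha)\le\lambda_m\|\alpha\|^2\qquad\text{for all }\alpha\perp\mathcal L_{m-1}. \tag{2.2}
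$$

### 2.2. Weak convergence

We write $\rightharpoonup$ for weak convergence in $\mathcal H$ and use two textbook facts.

**(W1)** Every sequence in the closed unit ball has a subsequence that converges weakly to a point of the ball.

**(W2)** If $\alpha_n\rightharpoonup\alpha$ in the closed unit ball and $\beta_n\to\beta$ in norm, then $\langle\alpha_n,\beta_n\rangle\to\langle\alpha,\beta\rangle$.

## 3. The estimators

Let $\mathcal H_{\mathrm S}\subset\mathcal H$ be a linear subspace of smooth elements and let $D:\mathcal H_{\mathrm S}\to\mathcal H$ be linear. The usual example is $D\alpha=\alpha''$ in $L^2$ of an interval. The roughness of $\alpha$ is $\Psi(\alpha)=\|D\alpha\|^2$, with $\Psi=\infty$ outside $\mathcal H_{\mathrm S}$ and the convention $0\cdot\infty=0$. For $\tau\ge0$, set
$$
\langle\alpha,\beta\rangle_\tau=\langle\alpha,\beta\rangle+\tau\langle D\alpha,D\beta\rangle,\qquad \|\alpha\|_\tau^2=\|\alpha\|^2+\tau\Psi(\alpha).
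$$
For $\tau>0$ this is an inner product on $\mathcal H_{\mathrm S}$. For $\tau=0$ it is the original inner product on all of $\mathcal H$.

Let $\tau=\tau_n\ge0$ and $\rho=\rho_n\ge0$ be smoothing parameters, which may be random. The estimators of Bali et al. (2011) are
$$
\widehat\phi_m\in\mathop{\arg\max}_{\alpha\in\widehat{\mathcal B}_m}\{\sigma_n^2(\alpha)-\rho\Psi(\alpha)\},\qquad \widehat\lambda_m=\sigma_n^2(\widehat\phi_m), \tag{3.1}
$$
where
$$
\widehat{\mathcal B}_m=\{\alpha\in\mathcal H:\ \|\alpha\|_\tau=1,\ \langle\alpha,\widehat\phi_j\rangle_\tau=0\text{ for }1\le j<m\}.
$$
As in that paper, the definition presupposes that the maxima are attained. Any choice of maximizers is allowed, and the dependence on $n$ is suppressed.

The raw estimators have $\tau=\rho=0$. The choice $\tau=0$ penalizes only the scale, and the choice $\rho=0$ only the norm. In every case,
$$
\|\widehat\phi_m\|^2+\tau\Psi(\widehat\phi_m)=1. \tag{3.2}
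$$

## 4. Consistency results

Fix an integer $q\ge1$ and consider the following assumptions.

**(S0)** For $1\le m\le q$, the maximizer $\phi_m$ in (2.1) is unique apart from its sign.

**(S1)** If $\alpha_k\rightharpoonup\alpha$ in the closed unit ball, then $\sigma(\alpha_k)\to\sigma(\alpha)$.

**(S2)** $\sup_{\|\alpha\|=1}|\sigma_n^2(\alpha)-\sigma^2(\alpha)|\to0$ almost surely.

Bali et al. (2011) assume that $\sigma$ is weakly continuous, which implies (S1).

**Theorem 4.1** [Bali, Boente, Tyler and Wang (2011)]. *Suppose that* (S0)–(S2) *hold and that:*

(i) *$\tau_n\to0$ and $\rho_n\to0$ almost surely;*

(ii) *either $\phi_1,\dots,\phi_q\in\mathcal H_{\mathrm S}$, or almost surely $\tau_n=\rho_n=0$ for all large $n$.*

*Then, almost surely, the estimators* (3.1) *satisfy the following for every $1\le m\le q$:*

(a) *$\widehat\lambda_m\to\lambda_m$ and $\sigma^2(\widehat\phi_m)\to\lambda_m$;*

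(b) *$\rho\Psi(\widehat\phi_m)\to0$, $\tau\Psi(\widehat\phi_m)\to0$ and $\|\widehat\phi_m\|\to1$;*

(c) *$\langle\widehat\phi_m,\phi_m\rangle^2\to1$.*

**Remark 4.1.** The original statement has four parts. The first two are the case $m=1$ above. The third gives our (a) and (b) for $m\ge2$, under premises on the earlier estimators that are not needed here. The fourth is our (c). If the sign of $\widehat\phi_m$ is chosen so that $\langle\widehat\phi_m,\phi_m\rangle\ge0$, then (c) gives convergence in norm, because
$$
\|\widehat\phi_m-\phi_m\|^2\le2-2\langle\widehat\phi_m,\phi_m\rangle .
$$

**Remark 4.2.** Condition (ii) is the smoothness requirement of Bali et al. (2011, Section 3.2 and Theorem 4.1(iv)), from which the raw estimators are exempt. Parameters that are positive only along a subsequence must be counted as penalized. For instance, if $\mathcal H_{\mathrm S}=\{\phi_1\}^\perp$, then $\widehat\phi_1\perp\phi_1$ whenever $\tau_n>0$. When $\mathcal H_{\mathrm S}$ is dense, the next theorem shows that (ii) can be dropped.

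The same proof shows exactly how much smoothness is needed, and it allows sieves and inexact maximization. Let $\mathcal H_n\subset\mathcal H$ be linear subspaces and let $\eta_n\ge0$, both possibly random. Suppose that, for all large $n$ and $1\le m\le q$, we have $\widehat\phi_m\in\mathcal H_n\cap\widehat{\mathcal B}_m$ and
$$
\sigma_n^2(\widehat\phi_m)-\rho\Psi(\widehat\phi_m)\ \ge\ \sup_{\alpha\in\mathcal H_n\cap\widehat{\mathcal B}_m}\{\sigma_n^2(\alpha)-\rho\Psi(\alpha)\}-\eta_n . \tag{4.1}
$$
As before, $\widehat\lambda_m=\sigma_n^2(\widehat\phi_m)$.

**Theorem 4.2.** *Suppose that* (S0)–(S2) *hold and that $\tau_n,\rho_n,\eta_n\to0$ almost surely. The estimators* (4.1) *satisfy the conclusions of Theorem 4.1 if and only if, almost surely,*
$$
\inf_{\alpha\in\mathcal H_n}\big\{\|\alpha-\phi_j\|^2+(\tau_n+\rho_n)\Psi(\alpha)\big\}\to0,\qquad 1\le j\le q. \tag{4.2}
$$

**Remark 4.3.** Condition (4.2) holds in each of the following cases. To see this, insert a fixed $\alpha$ close to $\phi_j$ and let $n\to\infty$.

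1. $\mathcal H_n=\mathcal H$, and $\phi_1,\dots,\phi_q$ lie in the closure of $\mathcal H_{\mathrm S}$. For the penalized norm, Bali et al. (2011) quote this extension from their technical report.
2. $\tau_n=\rho_n=0$ and $\mathcal H_n=\operatorname{span}\{\delta_1,\dots,\delta_{p_n}\}$, where the $\delta_i$ have dense span and $p_n\to\infty$. This is the sieve result of Bali et al. (2011, Theorem 4.2).
3. $\mathcal H_n$ is as in case 2, with every $\delta_i\in\mathcal H_{\mathrm S}$, and both penalties are allowed. No relation between $p_n$ and $(\tau_n,\rho_n)$ is needed.

A sufficient condition of the same kind as (4.2), with $\alpha$ the projection of the target onto the sieve, is used for canonical correlation by Boente and Kudraszow (2020).

## 5. A uniform convergence result

Bali et al. (2011, Sections 4 and 6) verify (S1) and (S2) for continuous scale functionals. This plays no part in the proof of Theorem 4.1, but it is needed to apply it, so we include a short proof by a standard subsequence argument.

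**Theorem 5.1.** *Let $P_n$ converge weakly to $P$. Suppose that $\sigma_{\mathrm R}$ is continuous, with respect to weak convergence of laws, at every $P[\alpha]$ with $\|\alpha\|\le1$. Then* (S1) *holds and $\sup_{\|\alpha\|\le1}|\sigma_n^2(\alpha)-\sigma^2(\alpha)|\to0$.*

On a separable metric space, the empirical measures of an i.i.d. sample from $P$ converge weakly to $P$ almost surely [Varadarajan (1958)]. For these measures, Theorem 5.1 therefore gives (S2).

## 6. Concluding remarks

The proof of Theorem 4.1 below uses only (W1), (W2) and the inequalities of Cauchy–Schwarz and Bessel. It differs from the original in three respects.

(a) The comparison vector is a combination of population directions only. Its penalty is controlled by $\Psi(\phi_1),\dots,\Psi(\phi_q)$, so no estimate of the roughness of a projected target is needed.

(b) The constraints are examined only in the limit. This removes the uniform convergence of the estimated projections, the uniform convergence of the scales composed with them, and the appeal to uniform weak continuity of $\sigma$. The closability of the penalty, a standing assumption in the original paper, is not used either.

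(c) The directions are identified first. The induction carries one statement, that the weak limit of $\widehat\phi_m$ is $\pm\phi_m$, and $m=1$ needs no separate treatment. The convergence of the principal values and of the penalties, which the original proof establishes first at every stage, becomes a consequence.

## Appendix

**Proof of Theorem 4.1.** Fix an outcome for which the almost sure hypotheses hold. From here on the argument is deterministic. Put
$$
\varepsilon_n=\sup_{\|\alpha\|\le1}|\sigma_n^2(\alpha)-\sigma^2(\alpha)|,\qquad
\kappa_n=\sup_{\alpha\in\mathcal L_q,\ \|\alpha\|\le1}(\tau+\rho)\Psi(\alpha).
$$
By (S2) and homogeneity, $\varepsilon_n\to0$. Expanding $\alpha$ in the orthonormal basis $\phi_1,\dots,\phi_q$ and using Cauchy–Schwarz gives $\kappa_n\le\sum_{j\le q}(\tau+\rho)\Psi(\phi_j)$. Thus $\kappa_n\to0$ by (i) and (ii).

Take $n$ large enough that $\kappa_n<\infty$, so that $\langle\cdot,\cdot\rangle_\tau$ is defined on $\mathcal L_q$. Since $\tau\Psi(\widehat\phi_j)\le1$ by (3.2), Cauchy–Schwarz also gives
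$$
\big|\langle\alpha,\widehat\phi_j\rangle_\tau-\langle\alpha,\widehat\phi_j\rangle\big|\le\kappa_n^{1/2}\qquad\text{for }\alpha\in\mathcal L_q,\ \|\alpha\|\le1,\ j\le q. \tag{A.1}
$$

*Step 1: A comparison vector.* Let $m\le q$. The $m-1$ linear equations $\langle\beta,\widehat\phi_j\rangle_\tau=0$, $j<m$, have a nonzero solution in the $m$-dimensional space $\mathcal L_m$. Normalizing it gives a vector $\beta_m\in\mathcal L_m\cap\widehat{\mathcal B}_m$, which depends on $n$ and satisfies $1-\kappa_n\le\|\beta_m\|^2\le1$. Comparing $\widehat\phi_m$ with $\beta_m$ in (3.1), we get
$$
\sigma^2(\beta_m)+\rho\Psi(\widehat\phi_m)\le\sigma^2(\widehat\phi_m)+2\varepsilon_n+\kappa_n. \tag{A.2}
$$

*Step 2: Weak limits.* It suffices to show that every subsequence has a further subsequence along which (a)–(c) hold. By (W1), and because $\mathcal L_m$ is finite-dimensional, we may therefore assume that for every $m\le q$
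$$
\widehat\phi_m\rightharpoonup u_m\ \text{ with }\|u_m\|\le1,\qquad \beta_m\to v_m\in\mathcal L_m\ \text{ with }\|v_m\|=1 .
$$
For $j<m$, (A.1) gives $|\langle\beta_m,\widehat\phi_j\rangle|\le\kappa_n^{1/2}$. Let $n\to\infty$ in this bound and in (A.2). By (W2) and (S1),
$$
\langle v_m,u_j\rangle=0\ \text{ for }j<m,\qquad \sigma^2(v_m)\le\sigma^2(u_m). \tag{A.3}
$$

*Step 3: Identifying the limits.* We show by induction that $u_m=\pm\phi_m$. Assume that $u_j=\pm\phi_j$ for all $j<m$, which is vacuous when $m=1$. By (A.3), $v_m$ is a unit vector of $\mathcal L_m$ orthogonal to $\mathcal L_{m-1}$. Hence $v_m=\pm\phi_m$.

For $j<m$, the pair $\widehat\phi_j,\widehat\phi_m$ is orthonormal for $\langle\cdot,\cdot\rangle_\tau$, so Bessel's inequality gives
$$
\langle\phi_j,\widehat\phi_j\rangle_\tau^2+\langle\phi_j,\widehat\phi_m\rangle_\tau^2\le\|\phi_j\|_\tau^2\le1+\kappa_n. \tag{A.4}
$$
By (A.1), the limit of this inequality is $1+\langle\phi_j,u_m\rangle^2\le1$. Thus $u_m\perp\mathcal L_{m-1}$, and (A.3) and (2.2) yield
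$$
\lambda_m=\sigma^2(v_m)\le\sigma^2(u_m)\le\lambda_m\|u_m\|^2\le\lambda_m .
$$
If $\lambda_m>0$, then $u_m$ is a unit vector attaining the maximum in (2.1), and (S0) gives $u_m=\pm\phi_m$.

If $\lambda_m=0$, every unit vector orthogonal to $\mathcal L_{m-1}$ attains that maximum, so (S0) forces $\mathcal H=\mathcal L_m$. Then $\widehat{\mathcal B}_m=\{\pm\beta_m\}$, and again $u_m=\pm v_m=\pm\phi_m$.

*Step 4: The conclusions.* Since $\widehat\phi_m\rightharpoonup\pm\phi_m$, part (c) holds. By (S1), $\sigma^2(\widehat\phi_m)\to\lambda_m$, and $|\widehat\lambda_m-\sigma^2(\widehat\phi_m)|\le\varepsilon_n$ then gives (a). As $\sigma^2(\beta_m)\to\lambda_m$ too, (A.2) shows that $\rho\Psi(\widehat\phi_m)\to0$. Finally, by (3.2),
$$
0\le\tau\Psi(\widehat\phi_m)=1-\|\widehat\phi_m\|^2\le1-\langle\widehat\phi_m,\phi_m\rangle^2\to0,
$$
which completes (b). ∎

**Proof of Theorem 4.2.** If (b) and (c) hold, then (4.2) follows by taking $\alpha=\pm\widehat\phi_j$ and using Remark 4.1.

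Conversely, fix an outcome for which (4.2) and the other almost sure hypotheses hold. Choose $\phi_{n,j}\in\mathcal H_n$ with
$$
\phi_{n,j}\to\phi_j,\qquad(\tau+\rho)\Psi(\phi_{n,j})\to0,\qquad 1\le j\le q .
$$
The Gram matrix of these vectors tends to the identity. For large $n$, Gram–Schmidt orthonormalization therefore transforms them by a matrix that also tends to the identity. This preserves both limits, because $\Psi^{1/2}$ is a seminorm on $\mathcal H_{\mathrm S}$. So we may take $\phi_{n,1},\dots,\phi_{n,q}$ orthonormal.

Let $\mathcal L_{n,m}\subset\mathcal H_n$ be the span of the first $m$ of them. The preceding proof applies with three substitutions.

1. In the definition of $\kappa_n$ and in (A.1), replace $\mathcal L_q$ by $\mathcal L_{n,q}$. Then $\kappa_n\le\sum_{j\le q}(\tau+\rho)\Psi(\phi_{n,j})\to0$.
2. In Step 1, choose $\beta_m\in\mathcal L_{n,m}\cap\widehat{\mathcal B}_m$. By (4.1), inequality (A.2) holds with $\eta_n$ added to its right side. The coordinates of $\beta_m$ in the basis $\phi_{n,1},\dots,\phi_{n,m}$ are bounded. Along a subsequence, $\beta_m$ therefore still converges in norm to a unit vector $v_m\in\mathcal L_m$.
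3. In (A.4), replace $\phi_j$ by $\phi_{n,j}$. By (W2), the limiting inequality is the same.

The remaining steps are unchanged. ∎

**Proof of Theorem 5.1.** By Skorohod's representation theorem [Billingsley (1999), Theorem 6.7], there are $Y_n\sim P_n$ and $Y\sim P$ on a common probability space with $\|Y_n-Y\|\to0$ almost surely. Let $\alpha_k\rightharpoonup\alpha$ in the closed unit ball and let $n_k\to\infty$. By (W2), both $\langle\alpha_k,Y\rangle$ and $\langle\alpha_k,Y_{n_k}\rangle$ converge to $\langle\alpha,Y\rangle$ almost surely, and hence in law. Continuity of $\sigma_{\mathrm R}$ at $P[\alpha]$ gives
$$
\sigma(\alpha_k)\to\sigma(\alpha),\qquad\sigma_{n_k}(\alpha_k)\to\sigma(\alpha). \tag{A.5}
$$
The first limit is (S1).

If uniform convergence failed, there would be $n_k\to\infty$ and $\alpha_k$ in the ball with $|\sigma_{n_k}^2(\alpha_k)-\sigma^2(\alpha_k)|$ bounded away from zero. By (W1) we could take $\alpha_k$ weakly convergent, contradicting (A.5). ∎
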